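# Local and Global Optima of ℓ₁-Penalized Mixture Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Städler, Bühlmann and van de Geer proved an oracle inequality for the ℓ₁-penalized likelihood in a high-dimensional finite mixture of regressions. It concerns a global minimizer over a bounded set, whereas their algorithm is only known to find stationary points. We prove the oracle inequality, at the rate $s\log(ep/s)/n$ and without any parameter constraint, for every stationary point whose criterion value is within a fixed constant of the minimum. The number of components is any fixed integer, variances and weights are unknown, and any fixed separation between components suffices. For sub-Gaussian designs with $n\gtrsim s\log(ep/s)\log n$, there is exactly one such stationary point up to labels. The original EM algorithm converges to it geometrically from any start below that level. For Gaussian designs with also $n\gtrsim s^2\log(p\vee n)$, we construct such a start, so that the global minimizer can be computed in polynomial time.

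## 1 Introduction

A finite mixture of regressions (FMR) describes data from several unobserved subpopulations, each with its own regression vector. For $p\gg n$ covariates and $s$ non-zero coefficients, Städler, Bühlmann and van de Geer (2010), henceforth SBG, introduced a scale-equivariant Lasso-type estimator. Their main result (Theorems 3 and 4) bounds its Kullback–Leibler loss by a multiple of $s\log^3 n\,\log(p\vee n)/n$. The estimator in that result is a global minimizer of a non-convex criterion over a bounded set. SBG leave open whether anything similar holds for the local optima that one can compute.

Later work has followed two lines. For global minimizers, van de Geer (2013) improved the rate to $s\log p/n$ under a margin condition. Meynet (2013) obtained slow rates without a margin condition. Khalili et al. (2026) treat an over-specified number of components for fixed $p$.

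The second line studies penalized EM iterations for two components (Yi and Caramanis, 2015; Zhang et al., 2020). The closest result we know is that of Wang, Zhang and Mai (2023), who reach squared error $s\log^2 n\,\log p/n$ without sample splitting. They assume Gaussian covariates, a known common variance, a sufficiently large signal-to-noise ratio and a start near the truth.

There is also a general theory of stationary points (Loh and Wainwright, 2015; Elsener and van de Geer, 2018), which assumes curvature throughout a constraint set. The uniqueness results of Mei, Bai and Montanari (2018) rest on bounded gradients and sub-exponential Hessians. The unconstrained FMR criterion falls outside these frameworks.

We answer the question of SBG for their own criterion and algorithm:

- All low-lying stationary points satisfy the oracle inequality at rate $s\log(ep/s)/n$ (Theorem 1).
- For random design, every low-lying stationary point is the global minimizer (Theorem 2).
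- This minimizer can be computed in polynomial time (Theorems 3 and 4).

Theorem 1 asks more of the design than a restricted eigenvalue condition, but it derives the margin instead of assuming it. Proposition 2 shows that the rate also improves in the bounded setting of SBG, with only their restricted eigenvalue condition.

Section 2 recalls the model, Section 3 contains the statistical theory, and Section 4 treats computation. All proofs are in the appendices, where borrowed techniques are credited.

## 2 The mixture model and the penalized criterion

Let $f$ be the standard normal density. Given covariates $x_1,\dots,x_n\in\mathbb R^p$, the responses $Y_i$ are independent with densities $h_{\theta_0}(\cdot|x_i)$, where

$$h_\theta(y|x)=\sum_{r=1}^k\pi_r\rho_r f(\rho_ry-x^T\phi_r).$$

Here $\theta=(\phi,\eta)$ and $\eta=(\rho,\pi)$. The parameter space $\Theta$ consists of all $\phi\in\mathbb R^{kp}$, $\rho\in(0,\infty)^k$ and $\pi$ in the open simplex. The criterion of SBG, with their $\gamma=0$, is

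$$F(\theta)=L(\theta)+\lambda\|\phi\|_1,\qquad L(\theta)=-\frac1n\sum_{i=1}^n\log h_\theta(Y_i|x_i).$$

A *direction* is a vector $u=(u_\phi,u_\rho,u_\pi)$ with $\sum_ru_{\pi,r}=0$, and gradients in $\theta$ are taken within this space. With $\|\cdot\|$ the Euclidean norm, the *slope* of $F$ is

$$g(\theta)=\min\{\|\nabla L(\theta)+\lambda\zeta\|:\ \zeta\in\partial_\theta\|\phi\|_1\}.$$

A point is stationary exactly when $g(\theta)=0$.

We write $\bar{\mathcal E}(\theta|\theta_0)=\mathbb E[L(\theta)-L(\theta_0)]$ for the average Kullback–Leibler loss given the covariates. The average squared Hellinger distance is

$$H^2(\theta)=1-\frac1n\sum_i\int\sqrt{h_\theta(y|x_i)h_{\theta_0}(y|x_i)}\,dy .$$

## 3 Theory for the high-dimensional setting

### 3.1 Setting and notation

Let $s$ be an integer with $1\le s\le p$. Fix any

$$\lambda_0\ge\sqrt{\log(ep/s)/n},\qquad\text{and put}\quad\varepsilon=\sqrt s\,\lambda_0 .$$

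For $v\in\mathbb R^p$ and for parameter vectors $u$, define

$$N(v)=\varepsilon\|v\|+\lambda_0\|v\|_1,\qquad N(u)=\varepsilon\|u\|+\lambda_0\|u_\phi\|_1 .$$

For a sequence $a=(a_i)_{i\le n}$ of numbers or vectors, let $\|a\|_I^2=n^{-1}\sum_{i\in I}\|a_i\|^2$. We write $\|a\|_n$ when $I=\{1,\dots,n\}$. The design matrix is $\mathbf X$, with columns $\mathbf X_j$.

Fix $K\ge1$. Constants are positive and depend only on $k$ and $K$, and $c,C$ may change from line to line. "With high probability" means with probability at least $1-Ce^{-n\varepsilon^2}-C/n$. Note that $n\varepsilon^2\ge\log(ep)$.

**Condition 1.** The vector $\phi_0$ has at most $s$ non-zero entries. For all $r$ and all $l\ne r$,

$$\|\phi_{0,r}\|\le K,\quad K^{-1}\le\rho_{0,r}\le K,\quad\pi_{0,r}\ge K^{-1},\quad\|\phi_{0,r}-\phi_{0,l}\|+|\rho_{0,r}-\rho_{0,l}|\ge K^{-1}.$$

**Condition 2.** For all $v$ and $I$, $\ \|\mathbf Xv\|_I\le K\{(|I|/n)^{1/4}\|v\|+N(v)\}$.

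**Condition 3.** For all unit vectors $v_1,\dots,v_k$ with $\lambda_0\|v_l\|_1\le1/K$,

$$\frac1n\sum_i\min_{l\le k}|x_i^Tv_l|\ge1/K .$$

Condition 2 prevents a few rows from dominating a sparse direction. Condition 3 is a $k$-fold restricted eigenvalue condition. It quantifies the identifiability requirement of Hennig (2000) that the design not be covered by $k$ hyperplanes.

### 3.2 The margin

SBG derive their margin from identifiability and non-singular Fisher information at every single $x$. The information is singular wherever two components coincide, for example where two regression functions with equal variances cross. Identifiability also holds only up to labels. We therefore average over the design.

**Lemma 1.** *Assume Conditions 1–3.*

*(a) For every $\omega>0$ there is $\alpha=\alpha(k,K,\omega)>0$ such that $\varepsilon\le\alpha$ and $H^2(\theta)+\lambda_0\|\phi\|_1\le\alpha$ imply $\|\theta-\theta_0\|\le\omega$ after relabelling.*

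*(b) There is a constant $\alpha_0$ such that $u^T\mathbb E[\nabla^2L(\theta_0)]u\ge\alpha_0$ for every unit direction with $N(u)\le\alpha_0$.*

### 3.3 Oracle inequality for local optima

Consider the sublevel set

$$\Theta_\delta=\{\theta\in\Theta:\ F(\theta)\le F(\theta_0)+\delta\}.$$

It contains every point with $F(\theta)\le\inf F+\delta$.

**Theorem 1 (Oracle result for fixed design).** *Assume Conditions 1–3. There are constants $A,\delta,c,C$ such that, if $\lambda=A\lambda_0$ and $\varepsilon\le c$, the following holds with high probability. The criterion $F$ attains its minimum on $\Theta$. Every $\theta\in\Theta_\delta$ with $g(\theta)\le\lambda_0$ satisfies, after relabelling,*

$$\bar{\mathcal E}(\theta|\theta_0)+\|\theta-\theta_0\|^2+\lambda\|\phi-\phi_0\|_1\le Cs\lambda^2,\qquad\|\phi\|_0\le Cs .$$

The smallest admissible $\lambda_0$ gives the rate $s\log(ep/s)/n$ as soon as $n\ge Cs\log(ep/s)$. This is the minimax order in sparse linear regression, where there are no hidden labels (Bellec, Lecué and Tsybakov, 2018). The choice $\lambda_0=\sqrt{\log(ep)/n}$ needs no knowledge of $s$.

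The height $\delta$ does not shrink with $n$ or $p$, so a rough approximation of the minimum followed by local optimization is enough.

Some restriction on the level is necessary when $k\ge2$. Take $k$ copies, with equal weights, of the one-component fit with penalty $k\lambda$. This is a stationary point of $F$, and by Condition 1 it stays a fixed distance from $\theta_0$.

### 3.4 Uniqueness for random design

**Condition 4.** The $x_i$ are independent copies of a vector $X$ such that, for all unit vectors $v,v_1,\dots,v_k$,

$$\mathbb E\exp\{(X^Tv)^2/K^2\}\le2,\qquad\mathbb E\min_l|X^Tv_l|\ge1/K .$$

This covers $\mathcal N(0,\Sigma)$ with eigenvalues bounded away from zero and infinity.

**Proposition 1.** *Under Condition 4 and $\varepsilon\le c$, Conditions 2 and 3 hold with high probability, with a constant $K'\ge K$ in place of $K$.*

For random design, we take $A$ and $\delta$ from Theorem 1 applied with $K'$.

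**Theorem 2 (Uniqueness).** *Assume Conditions 1 and 4, $\lambda=A\lambda_0$, $n\ge2$ and $\varepsilon^2\log n\le c$. With high probability, the global minimizer $\hat\theta$ is, up to relabelling, the only stationary point in $\Theta_\delta$. Moreover,*

$$F(\theta)-F(\hat\theta)\le Cn\,g(\theta)^2\qquad\text{for all }\theta\in\Theta_\delta. \tag{1}$$

Thus every non-global stationary point lies at least $\delta$ above the minimum.

### 3.5 The bounded parameter space

For comparison with SBG we drop Conditions 1–4. Let $S$ be the support of $\phi_0$, with $|S|\le s$. Let $\tilde\Theta\ni\theta_0$ be a set on which all $|x_i^T\phi_r|$, $|\log\rho_r|$ and $|\log\pi_r|$ are at most $K$.

**Proposition 2.** *Suppose that $\max_j\|\mathbf X_j\|_n\le K$ and that the margin inequality*

$$K\,\bar{\mathcal E}(\theta|\theta_0)\ge D(\theta)^2:=\sum_r\|\mathbf X(\phi_r-\phi_{0,r})\|_n^2+\|\eta-\eta_0\|^2$$

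*holds on $\tilde\Theta$. Suppose also that, for some $\kappa\ge1$, $\|v_S\|^2\le\kappa^2\sum_r\|\mathbf Xv_r\|_n^2$ whenever $\|v_{S^c}\|_1\le6\|v_S\|_1$. If $\lambda=A\lambda_0$ with a large constant $A$, then with probability at least $1-C/n$ every minimizer of $F$ over $\tilde\Theta$ satisfies*

$$\bar{\mathcal E}(\theta|\theta_0)+\lambda\|\phi-\phi_0\|_1\le C\left(\kappa^2s\lambda^2+\frac{\log n}{n}\right).$$

## 4 Numerical optimization

### 4.1 Convergence of the BCD-GEM algorithm

An iteration of the block coordinate descent generalized EM algorithm (BCD-GEM) of SBG first computes the posterior class probabilities $\tau_{ir}$ at the current point $\theta^{(m)}$. It then forms

$$Q(\theta)=\frac1n\sum_{i,r}\tau_{ir}\left\{\tfrac12(\rho_rY_i-x_i^T\phi_r)^2-\log(\pi_r\rho_r)\right\}$$

and minimizes $Q+\lambda\|\phi\|_1$ once in $\pi$ and once in each coordinate of $\rho$ and $\phi$. All updates have closed form.

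**Theorem 3.** *Let $\theta^{(0)}\in\Theta_\delta$. On the event of Theorem 1, all iterates remain in $\Theta_\delta$, and one of the first $C(np)^5$ has slope at most $\lambda_0$. On the event of Theorem 2, the iterates converge to a global minimizer, and*

$$F(\theta^{(m)})-\min F\le C\exp\{-cm/(np)^5\}.$$

We have not tried to optimize the exponent 5.

### 4.2 Initialization

**Condition 5.** $\mathbb E|X^T\Gamma X+a|\ge\|\Gamma\|_{\rm op}/K$ for all symmetric matrices $\Gamma$ and all real $a$.

This holds for the Gaussian designs above. Indeed, $X^T\Gamma X$ is then a weighted sum of independent $\chi_1^2$ variables, and one weight has modulus at least $\lambda_{\min}(\Sigma)\|\Gamma\|_{\rm op}$. It suffices to condition on the other variables.

Let $\Omega=\{\eta:(2K)^{-1}\le\rho_r\le2K,\ \pi_r\ge(2K)^{-1}\text{ for all }r\}$, and let $\alpha$ be a small constant. We combine moment regression, as in Chaganty and Liang (2013), with a subspace search, as in Yi, Caramanis and Sanghavi (2014).

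1. Minimize $\sum_i(Y_i^2-x_i^T\Gamma x_i-a)^2$ over symmetric $\Gamma$ and real $a$ with $\sum_{j,l}|\Gamma_{jl}|+|a|\le2K^4s$. Call the solution $(\hat\Gamma,\hat a)$.
2. Let $V$ be spanned by eigenvectors for the $k\wedge p$ largest eigenvalues of $\hat\Gamma$. Take an $\alpha$-net of the ball of radius $K$ in $V$. In each net point, keep only the $s$ entries of largest modulus.
3. Combine $k$ such vectors with a point of an $\alpha$-net of $\Omega$, in all possible ways. Let $\theta^{(0)}$ be the candidate with the smallest $F$.

**Theorem 4.** *Assume the conditions of Theorem 2, Condition 5, and $n\ge Cs^2\log(p\vee n)$. With high probability $\theta^{(0)}\in\Theta_\delta$, so BCD-GEM converges to the global minimizer as in Theorem 3.*

The start costs one convex quadratic program, one eigendecomposition and at most $(C/\alpha)^{k^2+2k}$ evaluations of $F$. Statistical query and low-degree lower bounds for two symmetric components (Fan et al., 2018; Arpino and Venkataramanan, 2023) suggest that polynomial-time methods cannot avoid the factor $s^2$.

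## 5 Discussion

Under the conditions of Theorem 4, the estimator that is analyzed and the estimator that is computed coincide. The results concern a fixed, correctly specified $k$, the penalty with $\gamma=0$, and a true parameter satisfying Condition 1. The constants are not explicit, because Lemma 1 uses compactness. We make no claim about random starting values.

## Appendix A: Proofs for Section 3

### A.1 Preliminaries

Except in Lemma 2 and Proposition 2, we take $\varepsilon$ sufficiently small. Then $n\ge\varepsilon^{-2}$ is large and $(s+\log n)/n\le2\varepsilon$. Until the end of A.5, the constants $C$ do not depend on $A$.

**Sparse vectors.** Let $m\ge s$. Taking a $1/2$-net on each support gives a set $V_m$ of at most $\exp(3mn\lambda_0^2)$ unit vectors, each $m$-sparse. Split any $v$ into blocks of $m$ coordinates in decreasing order of modulus. This shows that every seminorm satisfies

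$$|v|_*\le2\left(\|v\|+\|v\|_1/\sqrt m\right)\max_{w\in V_m}|w|_* . \tag{2}$$

Suppose $\xi$ is a random vector such that $\sqrt n\,\xi^Tw$ has sub-Gaussian norm at most $C$ for all $w\in V_s$. By (2) and a union bound,

$$\sup_v|\xi^Tv|/N(v)\le C\quad\text{in expectation, and with probability }1-e^{-n\varepsilon^2}. \tag{3}$$

**Contraction.** For $\Lambda$-Lipschitz functions $q_i$ on a Euclidean space and independent random signs $\sigma$, Maurer (2016) proves

$$\mathbb E\sup_t\sum_i\sigma_iq_i(a_i(t))\le\sqrt2\,\Lambda\,\mathbb E\sup_t\sum_{i,j}\sigma_{ij}a_{ij}(t). \tag{4}$$

**The loss.** Define the linear map $W_i\theta=(z_i,\eta)$, where $z_{ir}=\rho_rY_i-x_i^T\phi_r$. For $\psi=(z,\eta)$ put

$$\ell(\psi)=-\log\sum_r\pi_r\rho_rf(z_r),\qquad\mu(\psi)=1+\min_r|z_r| .$$

For an index set $B$, let $L_B(\theta)=n^{-1}\sum_{i\notin B}\ell(W_i\theta)$ and $F_B=L_B+\lambda\|\phi\|_1$. Thus $L=L_\emptyset$.

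For $j\le3$ we have $(1+|z_r|)^jf(z_r)\le C\mu(\psi)^j\max_lf(z_l)$. Hence, when the $\eta$-parts lie in $\Omega$,

$$\|\nabla^j\ell(\psi)\|\le C\mu(\psi)^j\quad(j=1,2,3), \tag{5}$$

$$\|\nabla\ell(\psi+w)-\nabla\ell(\psi)\|\le C\min\{\mu(\psi)^2\|w\|,\ \mu(\psi)+\|w\|\}. \tag{6}$$

The second bound in (6) follows from (5) with $j=1$, and it implies the first when $\|w\|\ge1$. For $\|w\|\le1$, use $j=2$.

**Two events.** Put $\mu_i=\mu(W_i\theta_0)$. Each $\mu_i-1$ is bounded by the modulus of a standard normal variable, and $Y_i$ has density at most $K$. By Chebyshev's inequality and a union bound, with probability $1-C/n$,

$$\frac1n\sum_i\mu_i^{16}\le C,\qquad\min_i|Y_i|\ge n^{-2}. \tag{7}$$

We have $|Y_i|\le K(\mu_i+\sum_r|x_i^T\phi_{0,r}|)$ and $N(\phi_{0,r})\le C\varepsilon$. So (7) and Condition 2 give

$$\|\mu\|_I\le C(|I|/n)^{1/4},\qquad\|Wu\|_I\le C\{(|I|/n)^{1/4}\|u\|+N(u)\}. \tag{8}$$

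They also give $\max_i|Y_i|\le C\sqrt n$.

At $\theta_0$, with $\tau_{ir}$ the posterior probabilities,

$$\frac{\partial L}{\partial\phi_r}=-\frac1n\sum_i\tau_{ir}z_{ir}x_i,\qquad\rho_{0,r}\frac{\partial L}{\partial\rho_r}=\frac1n\sum_i\tau_{ir}(z_{ir}^2-1)-\phi_{0,r}^T\frac{\partial L}{\partial\phi_r}.$$

Along directions, $\partial L/\partial\pi_r$ may be replaced by $n^{-1}\sum_i(1-\tau_{ir}/\pi_{0,r})$. The variables $\tau_{ir}z_{ir}$, $\tau_{ir}(z_{ir}^2-1)$ and $1-\tau_{ir}/\pi_{0,r}$ are centred, and bounded in modulus by $C\mu_i$, $C\mu_i^2$ and $C$. Hence (3) and Bernstein's inequality give, with high probability,

$$|\nabla L(\theta_0)^Tu|\le CN(u)\quad\text{for all directions }u. \tag{9}$$

### A.2 Proof of Lemma 1

Take at most $k$ unit vectors $w_l$ with $\lambda_0\|w_l\|_1\le1/K$. By Conditions 2 and 3 and Cauchy–Schwarz, at least $n/(36K^4)$ indices satisfy $\min_l|x_i^Tw_l|\ge1/(2K)$. Given a bounded number of non-negative sequences, Markov's inequality provides one of these indices at which each sequence is at most $C$ times its average. Call such an index *good* for the $w_l$.

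We also use a linear independence fact. Functions $P_l(y)f(\rho_ly-a_l)$, with non-zero polynomials $P_l$ and distinct pairs $(a_l,\rho_l)$, are linearly independent, since their orders of magnitude differ as $y\to\infty$.

Both parts are proved by contradiction, along a sequence of designs and parameters with $\varepsilon\to0$. We pass to subsequences so that all scalars considered converge in $[-\infty,\infty]$.

**(a)** Suppose $H^2(\theta)+\lambda_0\|\phi\|_1\to0$. At a good index we may assume that all $x_i^T\phi_{0,r}$ are bounded and that the Hellinger distance at $x_i$ tends to zero.

If $(x_i^T\phi_r,\rho_r)$ has no limit in $\mathbb R\times(0,\infty)$, the density of fitted component $r$ tends to zero for almost every $y$. By Fatou's lemma, the limits of the remaining components add up to the limiting true mixture. By linear independence, each limiting true component is a limiting fitted component, and the total weights agree.

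Fix $j$, and suppose that $\|\phi_r-\phi_{0,j}\|+|\rho_r-\rho_{0,j}|$ tends to zero for no $r$. Choose an index that is good for the normalized vectors $\phi_r-\phi_{0,j}$, over those $r$ with $\rho_r-\rho_{0,j}\to0$. At this index no fitted component has the same limit as true component $j$, a contradiction.

So each true component is approached by a fitted one. By the separation in Condition 1 this correspondence is a bijection, and we relabel accordingly.

For the weights, fix $j$ again. Choose an index that is good for the normalized vectors

$$\phi_{0,l}-\phi_{0,j},\qquad\text{over those }l\text{ with }\|\phi_{0,l}-\phi_{0,j}\|\ge1/(2K). \tag{10}$$

There the limit of true component $j$ differs from all the others. By Condition 2 we may also require $x_i^T(\phi_r-\phi_{0,r})\to0$ for all $r$. Hence $\pi_j-\pi_{0,j}\to0$, which proves (a).

**(b)** Let $\dot h_i$ be the derivative of $h_\theta(\cdot|x_i)$ at $\theta_0$ in direction $u$. The quadratic form equals $n^{-1}\sum_i\int\dot h_i^2/h_{\theta_0}(\cdot|x_i)$. With $z_r=\rho_{0,r}y-x_i^T\phi_{0,r}$,

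$$\dot h_i(y)=\sum_r\rho_{0,r}f(z_r)\left[u_{\pi,r}+\pi_{0,r}\left\{\frac{u_{\rho,r}}{\rho_{0,r}}-z_r(u_{\rho,r}y-x_i^Tu_{\phi,r})\right\}\right].$$

Suppose that the form and $N(u)$ tend to zero while $\|u\|=1$. Some component $j$ of $u$ has norm at least $k^{-1/2}$. Choose an index that is good for the at most $k-1$ vectors (10), and also for $u_{\phi,j}/\|u_{\phi,j}\|$ if $\|u_{\phi,j}\|\not\to0$. We may require that all $x_i^T\phi_{0,r}$ and $x_i^Tu_{\phi,r}$ are bounded and that $\int\dot h_i^2\to0$.

Then the limit of $\dot h_i$ vanishes, and hence so does the limit of the $j$th bracket. Its coefficients give in turn $u_{\rho,j}\to0$, $x_i^Tu_{\phi,j}\to0$ and $u_{\pi,j}\to0$. By the choice of index, $\|u_{\phi,j}\|\to0$ as well. This contradicts the choice of $j$. ∎

### A.3 A likelihood bound on the whole parameter space

The next lemma uses the randomized rounding method of Barron et al. (2008); see also Chatterjee and Barron (2014). Define $\bar\eta$ by

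$$\bar\rho_r=n^{-6}\lceil n^6\min(\rho_r,n^4)\rceil,\qquad\bar\pi_r=\lceil n\pi_r\rceil\Big/\sum_l\lceil n\pi_l\rceil .$$

It takes at most $n^{11k}$ values.

**Lemma 2.** *Suppose $\max_j\|\mathbf X_j\|_n\le3K$. With probability at least $1-1/n$, all $\theta\in\Theta$ satisfy*

$$H^2(\phi,\bar\eta)\le L(\phi,\bar\eta)-L(\theta_0)+C\lambda_0\|\phi-\phi_0\|_1+C(s+\log n)/n .$$

*Moreover, $L(\phi,\bar\eta)\le L(\theta)+C/n$ if $n$ is large, $n^{-2}\le|Y_i|\le C\sqrt n$ and $|x_i^T\phi_r|\le Cn^{3/2}$ for all $i,r$.*

*Proof.* For fixed $\tilde\theta$, independence gives

$$\mathbb E\exp\{nH^2(\tilde\theta)-\tfrac n2(L(\tilde\theta)-L(\theta_0))\}\le1 .$$

Sum this over all $\tilde\theta=(\tilde\phi,\bar\eta)$ with $\tilde\phi\in\phi_0+\lambda_0\mathbb Z^{kp}$, using the weights $\exp(-2n\lambda_0\|\tilde\phi-\phi_0\|_1)$. With $q=e^{-2n\lambda_0^2}\le(s/(ep))^2$, the total weight is at most

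$$n^{11k}\{(1+q)/(1-q)\}^{kp}\le n^{11k}e^{ks}.$$

By Markov's inequality, with probability $1-1/n$ all these points satisfy

$$H^2(\tilde\theta)\le\tfrac12\{L(\tilde\theta)-L(\theta_0)\}+2\lambda_0\|\tilde\phi-\phi_0\|_1+C(s+\log n)/n. \tag{11}$$

Given $\phi$, round each coordinate $t$ of $\phi-\phi_0$ to an adjacent multiple of $\lambda_0$, independently and without bias. The rounded value has mean modulus $|t|$ and variance at most $\lambda_0|t|$. With $\tilde{\mathbb E}$ the mean over the rounding,

$$v:=\sum_r\tilde{\mathbb E}\|\mathbf X(\tilde\phi_r-\phi_r)\|_n^2\le C\lambda_0\|\phi-\phi_0\|_1 .$$

The function $\|z\|^2/2-\ell(z,\bar\eta)$ is a log-sum-exp of convex functions of $z$, hence convex. Therefore $\tilde{\mathbb E}L(\tilde\theta)\le L(\phi,\bar\eta)+v/2$. The triangle inequality and convexity of the squared Hellinger distance give $H^2(\phi,\bar\eta)\le2\tilde{\mathbb E}H^2(\tilde\theta)+v/4$. Averaging (11) proves the first claim.

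For the second, the derivative of $\log\{\rho f(\rho Y_i-x_i^T\phi_r)\}$ in $\rho$ is $1/\rho-Y_i(\rho Y_i-x_i^T\phi_r)$. It is negative for $\rho\ge n^4$ and at least $-Cn^5$ for $\rho\le n^4$. Also $\bar\pi_r\ge\pi_r/(1+k/n)$. So passing to $\bar\eta$ multiplies each mixture term by at least $e^{-C/n}$. ∎

### A.4 Curvature

Put

$$U=\{\theta:\|\theta-\theta_0\|+\lambda_0\|\phi-\phi_0\|_1\le\omega\},\qquad R_i(\theta)=\mu_i^2+\|W_i(\theta-\theta_0)\|^2 .$$

For $\omega\le1/(2K)$, the set $U$ is a compact convex subset of $\Theta$ on which $\eta\in\Omega$.

**Lemma 3.** *Assume Conditions 1–3 and fix a sufficiently small constant $\omega$. With high probability,*

$$\{\nabla L_B(\theta+u)-\nabla L_B(\theta)\}^Tu\ge\tfrac12\alpha_0\|u\|^2-CT\,N(u)^2$$

*simultaneously for all $\theta,\theta+u\in U$, $T\ge1$ and $|B|\le\omega n$ such that*

$$\max_{i\notin B}R_i(\theta)\le T,\qquad T\|W(\theta-\theta_0)\|_n^2\le\omega .$$

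*Proof.* Write $\omega=M^{-24}$ with $M$ large. Within this proof, $c$ and $C$ do not depend on $M$. Work on the event (7). For $u\ne0$ put $v=u/\|u\|$ and

$$D_i=\|u\|^{-1}\{\nabla\ell(W_i\theta+W_iu)-\nabla\ell(W_i\theta)\}^TW_iv .$$

By (6), $|D_i|\le CR_i(\theta)\|W_iv\|^2$.

If $N(v)>\omega$, then (8) gives $n^{-1}\sum_{i\notin B}|D_i|+\alpha_0\le C\omega^{-2}TN(v)^2$, which proves the claim. So assume $N(v)\le\omega$. In particular $\varepsilon\le\omega$.

*Step 1: a truncated Hessian.* Let $\bar w$ be the projection of $w$ onto the ball of radius $M$, and set

$$q_i(w)=1\{\mu_i\le M\}\,\bar w^T\nabla^2\ell(W_i\theta_0)\bar w .$$

By (5), $q_i$ is bounded by $CM^4$ and is $CM^3$-Lipschitz.

Let $b_i=1+\sum_r(|x_i^Tv_{\phi,r}|+|x_i^T\phi_{0,r}|)$, so that $\|W_iv\|\le C(\mu_i+b_i)$. Truncation acts only if $\mu_i>cM$ or $b_i>cM$. For fixed $v$, it therefore changes the mean of the $i$th quadratic form by at most $Cb_i^2(M^{-1}+1\{b_i>cM\})$.

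By Condition 2, $\|b\|_n\le C$. Hence $I=\{i:b_i>cM\}$ has at most $Cn/M^2$ elements, and Condition 2 again gives $\|b\|_I^2\le C/M$. With Lemma 1(b), we obtain $n^{-1}\sum_i\mathbb Eq_i(W_iv)\ge\alpha_0-C/M$.

Consider the supremum of $n^{-1}\sum_i\{\mathbb Eq_i(W_iv)-q_i(W_iv)\}$ over unit directions with $N(v)\le\omega$. By symmetrization, (4) and (3), its mean is at most $CM^3(\omega+n^{-1/2})$. The second term comes from the $2k$ coordinates of $\eta$. By the bounded differences inequality, the supremum exceeds its mean by at most $CM^4\varepsilon$ with probability $1-e^{-n\varepsilon^2}$. On this event, for all such $v$,

$$\frac1n\sum_iq_i(W_iv)\ge\alpha_0-C/M. \tag{12}$$

*Step 2: typical observations.* Let $G$ be the set of $i\notin B$ with

$$\mu_i\le M,\qquad\|W_iv\|\le M,\qquad\|W_i(\theta-\theta_0)\|\le M^{-6}.$$

By Markov's inequality, $|G^c|\le Cn/M^2$. For $i\in G$, the segment from $W_i\theta$ to $W_i(\theta+u)$ lies within $3M^{-6}$ of $W_i\theta_0$. So (5) with $j=3$ gives $|D_i-q_i(W_iv)|\le C/M$.

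*Step 3: the remaining observations.* For every $i$,

$$|D_i1\{i\notin B\}-q_i(W_iv)|\le C\min\{R_i(\theta),M^2T\}\,\|W_iv\|^2 .$$

By (7) and the hypotheses, the set $I_y=\{i\notin G:R_i(\theta)>y\}$ satisfies

$$|I_y|/n\le C\min(M^{-2},y^{-8})+2\omega/(Ty).$$

By (8), the indices outside $G$ therefore contribute at most

$$C\int_0^{M^2T}\|Wv\|_{I_y}^2\,dy\le C\{M^{-3/4}+M\sqrt\omega+M^2TN(v)^2\}.$$

Together with (12) and Step 2,

$$\frac1n\sum_{i\notin B}D_i\ge\alpha_0-CM^{-3/4}-CM^2TN(v)^2 .$$

Taking $M$ large completes the proof. ∎

### A.5 Proof of Theorem 1

Let $\mathcal T$ be the intersection of (7), (9) and the events of Lemmas 2 and 3. We first treat points of $U$. For later use, we allow some observations to be deleted.

**Lemma 4.** *Let $A$ be a large constant and $A\varepsilon$ sufficiently small. On $\mathcal T$, let $|B|\le n\varepsilon^2$ and $\theta=\theta_0+u\in U$. Suppose that $F_B$ has slope at most $\lambda_0$ at $\theta$, or that $\theta$ minimizes $F_B$ over $U$. Then*

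$$\|u\|\le CA\varepsilon,\qquad N(u)\le6\varepsilon\|u\|,\qquad\|\phi\|_0\le Cs .$$

*In the second case $\theta$ is a stationary point of $F_B$.*

*Proof.* By (5), (8) and (9), every direction $v$ satisfies

$$|\nabla L_B(\theta_0)^Tv|\le CN(v)+C\|\mu\|_B\|Wv\|_B\le CN(v). \tag{13}$$

Let $u\ne0$, $T=1/N(u)$ and $J=\{i\notin B:\mu_i^2>T\}$. Since $N(u)\le\omega$, (7) gives $|J|/n\le CN(u)^8$ and $|B\cup J|\le\omega n$.

Apply Lemma 3 at $\theta_0$ with the set $B\cup J$. By (6) and (8), restoring the indices in $J$ costs at most

$$C(\|\mu\|_J+\|Wu\|_J)\|Wu\|_J\le CN(u).$$

With (13), this yields

$$\nabla L_B(\theta)^Tu\ge\tfrac12\alpha_0\|u\|^2-CN(u).$$

Under either hypothesis, convexity of the penalty gives

$$\nabla L_B(\theta)^Tu+\lambda(\|\phi\|_1-\|\phi_0\|_1)\le\lambda_0\|u\|\le N(u).$$

Since $\|\phi\|_1-\|\phi_0\|_1\ge\|u_\phi\|_1-2\sqrt s\|u\|$, we conclude that

$$\tfrac12\alpha_0\|u\|^2+(A-C)N(u)\le3A\varepsilon\|u\| .$$

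For $A\ge2C$ this gives the first two bounds. They place a minimizer in the interior of $U$, so it is stationary.

For sparsity we adapt an argument of Bickel, Ritov and Tsybakov (2009). Let $d_i=\|\nabla\ell(W_i\theta)-\nabla\ell(W_i\theta_0)\|$. Use the first bound in (6) when $\mu_i^4\le\varepsilon^{-2}$, and the second otherwise. Then

$$\|d\|_n^2\le C\int_0^{\varepsilon^{-2}}\|Wu\|^2_{\{i:\,\mu_i^4>y\}}\,dy+\frac{C\varepsilon^2}{n}\sum_i\mu_i^6+C\|Wu\|_n^2 .$$

By (7) and (8), the integrand is at most $C\{\min(1,y^{-2})+\varepsilon^2\}\|u\|^2$. Hence $\|d\|_n\le CA\varepsilon$.

Let $m=\|\phi\|_0\ge1$ and $v=(\operatorname{sign}(\phi)/\sqrt m,0)$, so that $N(v)=\varepsilon+\lambda_0\sqrt m$. The slope bound, (13), (8) and $A\varepsilon\le1$ give

$$(A-1)\lambda_0\sqrt m\le|\nabla L_B(\theta)^Tv|\le CN(v)+\|d\|_n\|Wv\|_n\le C\lambda_0\sqrt m+CA\varepsilon .$$

For large $A$ this forces $m\le Cs$. ∎

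It remains to show that every $\theta\in\Theta_\delta$ has a relabelling in $U$. Take $\delta\le1$. On $\mathcal T$ we have $F(\theta_0)\le C$.

The inequality $\rho f(\rho y-a)\le(1+|a|)/|y|$, together with (7) and $|x_{ij}|\le C\sqrt n$, gives

$$n^{-1/2}\|\phi\|_1\le\lambda\|\phi\|_1\le C+2\log n+\log(1+C\sqrt n\|\phi\|_1).$$

Thus $\|\phi\|_1\le n$, and both parts of Lemma 2 apply. Use $F(\theta)\le F(\theta_0)+\delta$ and $\lambda_0\|\phi_0\|_1\le C\varepsilon$. For large $A$ we find

$$H^2(\phi,\bar\eta)+\lambda_0\|\phi\|_1\le\delta+CA\varepsilon .$$

Choose $\delta$ and $\varepsilon$ small. By Lemma 1(a), $(\phi,\bar\eta)$ is within $\omega/3$ of $\theta_0$ after relabelling. Then no $\rho_r$ was truncated at $n^4$, so $\|\eta-\bar\eta\|\le C/n$. Also $\lambda_0\|\phi-\phi_0\|_1\le\omega/3$. Hence $\theta\in U$.

The non-empty set $\Theta_\delta$ is therefore compact, and $F$ attains its minimum. Lemma 4 with $B=\emptyset$ gives the bounds on the parameters.

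Finally, by the log-sum inequality, the divergence between two mixtures is at most that between their weights plus the weighted divergences between their components. The formula for normal components and Condition 2 then give $\bar{\mathcal E}(\theta|\theta_0)\le C\{\|u\|+N(u)\}^2\le Cs\lambda^2$. ∎

From now on $A$ is fixed and absorbed into $C$.

### A.6 Proof of Proposition 1

Let $|I|=j\ge1$ and $m=\max\{s,\lceil j\log(en/j)/(n\lambda_0^2)\rceil\}$. For a unit vector $w$, Condition 4 gives

$$\mathbb P(\|\mathbf Xw\|_I^2>7K^2m\lambda_0^2)\le2^je^{-7mn\lambda_0^2}.$$

A union bound over $w\in V_m$ and all $I$ of size $j$ leaves at most $e^{-j-n\varepsilon^2}$. Sum over $j$ and apply (2). With high probability,

$$\|\mathbf Xv\|_I\le C\lambda_0(\sqrt m\|v\|+\|v\|_1)\quad\text{for all }v\text{ and }I.$$

Since $m\lambda_0^2\le\varepsilon^2+2\sqrt{j/n}$, Condition 2 follows.

For Condition 3, choose a constant $M$ such that $\min(M,\min_l|X^Tv_l|)$ has mean at least $3/(4K)$ for all unit vectors. Restrict to $\lambda_0\|v_l\|_1\le\alpha$. By symmetrization, (4), (3) and bounded differences, with high probability the empirical mean falls short by at most $C(\alpha+\varepsilon)$, uniformly. This is at most $1/(4K)$ for small $\alpha$ and $\varepsilon$. Take $K'\ge\max(2K,1/\alpha)$. ∎

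### A.7 Proof of Theorem 2

Lemma 3 gives curvature around a point whose residuals are all moderate. We show that the global minimizer is such a point. The argument is a variant of leave-one-out analysis (El Karoui et al., 2013), in which all poorly fitted observations are removed at once.

For each set $B$, choose a minimizer $\theta^B$ of $F_B$ over $U$ as a measurable function of the observations outside $B$. Given those observations, the variables $R_i(\theta^B)$, $i\in B$, are independent, and $\mathbb E\exp\{R_i(\theta^B)/C\}\le2$ by Condition 4. For a large constant $C_1$, the inequality

$$\sum_{i\in B}R_i(\theta^B)\le C_1|B|\log n \tag{14}$$

therefore fails with probability at most $n^{-3|B|}$. So it holds for all $B$ with probability at least $1-1/n$. In particular $\max_i\mu_i^2\le C_1\log n$. We work on the intersection of this event, the event of Proposition 1, and $\mathcal T$.

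Let $\hat\theta\in U$ be a global minimizer. Put $T=4C_1\log n$ and $B=\{i:R_i(\hat\theta)>T\}$. By Lemma 4 and (8), $\|W(\hat\theta-\theta_0)\|_n\le C\varepsilon$. Since $n$ is large and $\varepsilon^2\log n\le c$,

$$|B|\le Cn\varepsilon^2/T\le n\varepsilon^2,\qquad T\|W(\hat\theta-\theta_0)\|_n^2\le\omega .$$

Put $u=\theta^B-\hat\theta$ and $a^2=n^{-1}\sum_{i\in B}R_i(\hat\theta)$. By Lemma 4, $u_\phi$ is $Cs$-sparse, so $N(u)\le C\varepsilon\|u\|$.

The point $\theta^B$ is stationary for $F_B$, and $\hat\theta$ is stationary for $F$. Monotonicity of the subdifferential of the penalty gives $\{\nabla L_B(\theta^B)-\nabla L(\hat\theta)\}^Tu\le0$. Hence, by Lemma 3 and (5),

$$\tfrac14\alpha_0\|u\|^2\le\{\nabla L_B(\theta^B)-\nabla L_B(\hat\theta)\}^Tu\le\frac1n\sum_{i\in B}\nabla\ell(W_i\hat\theta)^TW_iu\le Ca\|Wu\|_B .$$

By (8), $\|Wu\|_B^2\le C\varepsilon\|u\|^2$. Thus $\|Wu\|_B\le C\varepsilon a\le a/2$. The triangle inequality and (14) now give

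$$a\le\sqrt{C_1|B|\log n/n}+a/2,$$

that is, $a^2\le T|B|/n$. By the definition of $B$, this is possible only if $B=\emptyset$.

Now let $\theta\in\Theta_\delta$ have $g(\theta)\le\lambda_0$. Label it to lie in $U$ and put $u=\theta-\hat\theta$. Again $u_\phi$ is $Cs$-sparse. Lemma 3 with $B=\emptyset$ gives

$$\tfrac14\alpha_0\|u\|^2\le\{\nabla L(\theta)-\nabla L(\hat\theta)\}^Tu\le g(\theta)\|u\| .$$

This proves uniqueness. By (6) at $\hat\theta$ and convexity of the penalty,

$$F(\theta)-F(\hat\theta)\le g(\theta)\|u\|+CT\|Wu\|_n^2\le C\log n\;g(\theta)^2 .$$

If instead $g(\theta)>\lambda_0\ge n^{-1/2}$, then (1) holds because $|F|\le C$ on $\Theta_\delta$. ∎

### A.8 Proof of Proposition 2

We may assume that $n$ is large. Let $\Lambda_i=\log(h_{\theta_0}/h_\theta)(Y_i|x_i)$. On $\tilde\Theta$, the gradient bound (5), with the ranges of $\rho$ and $\pi$ adjusted, gives $n^{-1}\sum_i\mathbb E\Lambda_i^2\le CD(\theta)^2$. For $M\ge1$ there is $C_M$ such that, for all real $t$,

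$$e^{-t}-1+t\le C_M(e^{-t/2}-1)^2+t^2/M .$$

Taking $t=\Lambda_i$ gives $\bar{\mathcal E}\le2C_MH^2+CD^2/M$. For large $M$, the margin inequality turns this into $\bar{\mathcal E}\le CH^2$.

On $\tilde\Theta$ we also have $H^2(\theta)\le2H^2(\phi,\bar\eta)+C/n$. Both parts of Lemma 2 apply with probability $1-C/n$. For a minimizer, with $v=\phi-\phi_0$ and $A$ large, they give

$$c\,\bar{\mathcal E}+\tfrac12\lambda\|v_{S^c}\|_1\le\tfrac32\lambda\|v_S\|_1+C(s+\log n)/n .$$

If the last term is the larger one on the right, we are done. Otherwise $\|v_{S^c}\|_1\le6\|v_S\|_1$, and the right side is at most $3\lambda\|v_S\|_1\le3\lambda\kappa\sqrt{sK\bar{\mathcal E}}$. Solving for $\bar{\mathcal E}$ gives the claim. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Theorem 3

We verify sufficient decrease and a bound on the slope, following the scheme of Attouch, Bolte and Svaiter (2013). The usual EM relations are

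$$L(\theta)-L(\theta^{(m)})\le Q(\theta)-Q(\theta^{(m)}),\qquad\nabla Q(\theta^{(m)})=\nabla L(\theta^{(m)}).$$

So all iterates, including the intermediate points of a sweep, stay in $\Theta_\delta$.

*Sufficient decrease.* By (8), $\|W\theta^{(m)}\|_n\le C$. Hence, outside a set $J$ of at most $Cn/M^2$ indices, all $|z_{ir}|\le M$ and therefore $\tau_{ir}\ge ce^{-M^2/2}$.

Condition 3 gives $\|\mathbf X_j\|_n\ge1/K$. Condition 2 gives $\|\mathbf X_j\|_J\le1/(2K)$ for a large constant $M$. Thus

$$\frac1n\sum_i\tau_{ir}x_{ij}^2\ge c,\qquad\frac1n\sum_i\tau_{ir}\ge c .$$

Consequently $Q$ is $c$-strongly convex in each updated block while $\eta\in\Omega$. Summing over a sweep,

$$F(\theta^{(m)})-F(\theta^{(m+1)})\ge c\|\theta^{(m+1)}-\theta^{(m)}\|^2. \tag{15}$$

*The slope.* We have $\|W_i\|_{\rm op}^2\le Cnp$. By (5), $\nabla L$ and $\nabla Q$ are $C(np)^2$-Lipschitz on the convex set $\{\|\theta\|\le C,\ \eta\in\Omega\}$, which contains $\Theta_\delta$.

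Each of the $kp+k+1$ blocks satisfies its optimality condition for $Q+\lambda\|\phi\|_1$ right after its update. Compare the gradient of $Q$ at that moment with $\nabla Q(\theta^{(m)})=\nabla L(\theta^{(m)})$, and then with $\nabla L(\theta^{(m+1)})$. This gives

$$g(\theta^{(m+1)})^2\le Cn^4p^5\|\theta^{(m+1)}-\theta^{(m)}\|^2\le Cn^4p^5\{F(\theta^{(m)})-F(\theta^{(m+1)})\}. \tag{16}$$

An iteration that ends with slope above $\lambda_0$ thus lowers $F$ by at least $c(np)^{-5}$. Since $|F|\le C$ on $\Theta_\delta$, the first claim follows.

Combining (16) with (1) shows that each iteration divides $F-\min F$ by at least $1+c(np)^{-5}$. By (15) the steps are then summable, so the iterates converge to a global minimizer. ∎

### B.2 Proof of Theorem 4

Put $\beta_r=\phi_{0,r}/\rho_{0,r}$. Then $\mathbb E[Y_i^2|x_i]=x_i^T\Gamma_0x_i+a_0$, where

$$\Gamma_0=\sum_r\pi_{0,r}\beta_r\beta_r^T,\qquad a_0=\sum_r\pi_{0,r}\rho_{0,r}^{-2}.$$

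This pair is feasible in step 1. Let $t=s\sqrt{\log(p\vee n)/n}$, which is small by assumption, and let

$$\Delta(x)=x^T(\hat\Gamma-\Gamma_0)x+\hat a-a_0 .$$

The noise $\xi_i=Y_i^2-\mathbb E[Y_i^2|x_i]$ has eighth moment at most $C$. Write $\xi_i=\xi_i'+\xi_i''$, where $\xi_i'$ is $\xi_i1\{|\xi_i|\le M\}$ centred given $x_i$. With probability $1-C/n$, both of the following hold:

- $\|\xi''\|_n\le C/M$, by Chebyshev's inequality.
- The averages of $\xi_i'$ and of all $\xi_i'x_{ij}x_{il}$ are at most $CMt/s$ in modulus, by Bernstein's inequality.

The least squares inequality then gives $\|\Delta\|_n^2\le CMt+C\|\Delta\|_n/M$. With $M=t^{-1/3}$ we obtain $\|\Delta\|_n\le Ct^{1/3}$.

Let $Z$ be the largest absolute difference between the empirical and population means of $|\Delta|$, over all feasible pairs. Put $q=\log(p\vee n)$. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) states that composing with a 1-Lipschitz function vanishing at zero at most doubles the $L_q$-norm of a Rademacher supremum. With symmetrization and Bernstein's inequality, and writing $x_{i0}=1$, it gives

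$$\|Z\|_{L_q}\le Cs\,\Big\|\max_{0\le j,l\le p}\Big|\frac1n\sum_i\sigma_ix_{ij}x_{il}\Big|\Big\|_{L_q}\le Ct .$$

So $Z\le Ct$ with probability $1-1/n$. By Condition 5, $\|\hat\Gamma-\Gamma_0\|_{\rm op}\le Ct^{1/3}$. This is at most $\alpha^2$ when the constant in the sample size condition is large.

The matrix $\Gamma_0$ has rank at most $k$. By Weyl's inequality, every unit vector $w\perp V$ satisfies

$$\pi_{0,r}(w^T\beta_r)^2\le w^T\Gamma_0w\le2\alpha^2 .$$

Thus each $\phi_{0,r}$ is within $C\alpha$ of a net point. Keeping the $s$ largest entries at most doubles this distance, because $\phi_{0,r}$ is $s$-sparse.

Some candidate $\theta_0+u$ therefore has $\|u\|\le C\alpha$ and $\|u_\phi\|_0\le(k+1)s$. By (5) and (8),

$$F(\theta_0+u)-F(\theta_0)\le C(\|\mu\|_n+\|Wu\|_n)\|Wu\|_n+\lambda\|u_\phi\|_1\le C\alpha .$$

Choose $\alpha$ with $C\alpha\le\delta$. Then the best candidate belongs to $\Theta_\delta$. ∎

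## References

- Arpino, G. and Venkataramanan, R. (2023). Statistical-computational tradeoffs in mixed sparse linear regression. arXiv:2303.02118.
- Attouch, H., Bolte, J. and Svaiter, B. F. (2013). Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* 137.
- Barron, A., Huang, C., Li, J. and Luo, X. (2008). The MDL principle, penalized likelihoods, and statistical risk. In *Festschrift for Jorma Rissanen*.
- Bellec, P., Lecué, G. and Tsybakov, A. (2018). Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.* 46.
- Bickel, P., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.
- Chaganty, A. and Liang, P. (2013). Spectral experts for estimating mixtures of linear regressions. *ICML*.
- Chatterjee, S. and Barron, A. (2014). Information theoretic validity of penalized likelihood. arXiv:1401.6714.
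- El Karoui, N., Bean, D., Bickel, P., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *PNAS* 110.
- Elsener, A. and van de Geer, S. (2018). Sharp oracle inequalities for stationary points of nonconvex penalized M-estimators. arXiv:1802.09733.
- Fan, J., Liu, H., Wang, Z. and Yang, Z. (2018). Curse of heterogeneity: computational barriers in sparse mixture models and phase retrieval. arXiv:1808.06996.
- Hennig, C. (2000). Identifiability of models for clusterwise linear regression. *J. Classification* 17.
- Khalili, A., Liu, P., Nguyen, H. and Ho, N. (2026). Joint estimation and feature selection in overspecified finite mixture of regressions. arXiv:2610.22851.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Loh, P.-L. and Wainwright, M. (2015). Regularized M-estimators with nonconvexity. *J. Mach. Learn. Res.* 16.
- Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *ALT*.
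- Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46.
- Meynet, C. (2013). An ℓ₁-oracle inequality for the Lasso in finite mixture Gaussian regression models. *ESAIM Probab. Stat.* 17.
- Städler, N., Bühlmann, P. and van de Geer, S. (2010). ℓ₁-penalization for mixture regression models. *TEST* 19. arXiv:1202.6046.
- van de Geer, S. (2013). Generic chaining and the ℓ₁-penalty. *J. Statist. Plann. Inference* 143.
- Wang, N., Zhang, X. and Mai, Q. (2023). Statistical analysis for a penalized EM algorithm in high-dimensional mixture linear regression model. arXiv:2307.11405.
- Yi, X. and Caramanis, C. (2015). Regularized EM algorithms: a unified framework and statistical guarantees. arXiv:1511.08551.
- Yi, X., Caramanis, C. and Sanghavi, S. (2014). Alternating minimization for mixed linear regression. *ICML*.
- Zhang, L., Ma, R., Cai, T. T. and Li, H. (2020). Estimation, confidence intervals, and large-scale hypotheses testing for high-dimensional mixed linear regression. arXiv:2011.03598.
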